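# Memory Allocation in Sparse Random Networks of Known Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file of $F$ packets is encoded and stored on the nodes of the random graph $G(n,r/n)$ so that every non-isolated node can recover it from its neighbors alone. We ask how small the storage budget can be when the allocation is chosen after the graph is seen. Suppose that $r\to\infty$, that $r\le(\log n)^{2-\eta}$ for a fixed $\eta>0$, and that $F\ge r^{3/2}\log^2 r$. We prove that, with high probability, the least budget is
$$\frac{Fn}{r-\frac23+o(1)}.$$
An $r$-regular network needs at least $Fn/r$, so the irregularity of the graph costs only two thirds of one neighbor. This estimate is attained by an allocation that leaves asymptotically half of the nodes empty and gives half-normally distributed loads to the others. In contrast, every symmetric allocation loses at least a constant times $\sqrt r$ neighbors.

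## I. Introduction

When a file of $F$ packets is expanded into $T$ packets by an MDS code, a receiver can decode as soon as it collects $F$ of them. The allocation problem is to divide the budget $T$ among $n$ storage nodes. Leong, Dimakis and Ho [2] studied a receiver that reads a random set of $r$ nodes. They conjectured that some optimal allocation is *symmetric*, meaning that all non-empty nodes store the same amount. Sardari, Restrepo, Fekri and Soljanin [1] approximated this model by one with $r$ independent reads. For infinitely divisible files, the approximate problem was recently solved by Chi, Sun and Wang [3], and its optimum is indeed symmetric.

Sardari et al. also introduced a network version, in which the receivers are the nodes of a random graph of mean degree $r=d\log n$ and each reads its neighbors. They optimize over symmetric allocations whose choice does not depend on the edges. However, the operator of a network usually knows its links. We ask what this knowledge is worth when the file is long and every node must recover it, and whether symmetric allocations are still the right ones.

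Naor and Roth [4] showed that, for long files, the least budget of a given network is governed by a covering linear program. Distributed algorithms approximate such programs [5], [6]. For random instances, Gamarnik [7] used local weak convergence to prove that the values of certain sparse linear programs have limits, and [8] estimates the linear relaxation of random hitting set. In our setting, concentration of the degrees shows that the value is $Fn/(r+O(\sqrt{r\log r}))$. We know of no sharper estimate in the literature. Since degrees fluctuate by $\sqrt r$, one might expect a correction of that order. We show that the correction is bounded and that it converges to $-2/3$.

The linear program is equivalent to a zero-sum game whose payoff matrix is the adjacency matrix. For dense games with independent Gaussian payoffs, Berg and Engel [9] predicted by the replica method that half of the strategies are used, with truncated Gaussian weights. Jonasson [10] proved the statement on the support. Our allocation has the same profile. The constant $2/3$ comes from the skewness of the entries and has no counterpart in the Gaussian model.

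We follow Aldous's method of constructing primal and dual solutions on a limiting tree from a distributional fixed point [11], [12]. Our messages are functions, as in belief propagation for network flows [13]. The main observation is that their one-point distributions obey closed equations involving only compound Poisson distribution functions.

Section II states the problem and the main result, and Section III gives the proof. Section IV treats symmetric allocations, and Section V concludes.

## II. File Allocation Problem

### A. Problem Statement

Let $G=G(n,p)$ with $p=r/n$. We assume throughout that, for a fixed $\eta>0$,
$$r\to\infty,\qquad r\le(\log n)^{2-\eta}. \tag{1}$$
This includes the regime $r=d\log n$ of [1].

Write $N(v)$ for the set of neighbors of $v$, which excludes $v$. For a vector $x$ and a set $S$, write $x(S)=\sum_{v\in S}x_v$. An *allocation* is a vector $x$ of nonnegative integers, and its *budget* is $T=\sum_vx_v$. It is *complete* if
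$$x(N(v))\ge F\quad\text{for every non-isolated node }v.$$
Let $T^*(G,F)$ be the least budget of a complete allocation. An $r$-regular graph has $T^*\ge Fn/r$, with equality when $r$ divides $F$.

We use the following notation.

- $Z$ is a standard normal variable, with density $\phi$ and distribution function $\Phi$.
- $x_+=\max(x,0)$ and $[x]_0^k=\min(x_+,k)$.
- $K=\log r$, $\varepsilon=K^{-2}$ and $J=[0,2K]$.
- $\tilde O(\cdot)$ hides a fixed power of $K$.
- A quantity is *negligible* if it is $O(r^{-C})$ for every $C$.
- "Whp" means with probability tending to one.

### B. Main Result

**Theorem 1.** *Assume (1).*

*(a) Whp, simultaneously for all $F\ge1$,*
$$T^*(G,F)\ge \frac{Fn}{r-\frac23+o(1)}.$$

*(b) If $F=F(n)\ge r^{3/2}\log^2r$, then whp there is a complete allocation $x$ with budget $Fn/(r-\frac23+o(1))$. It has $(\frac12+o(1))n$ empty nodes, and the empirical distribution of the loads $rx_v/F$ converges weakly, in probability, to the law of $\sqrt{2\pi}\,Z_+$.*

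In particular, let $r=d\log n$ with $d>1$, so that whp no node is isolated. Then the fractional total domination number of $G$ is whp $n/(r-\frac23+o(1))$.

## III. Discussion and Proof of the Main Result

Rescale the loads so that every demand equals $r$. We look for loads $u\ge0$ with $u(N(v))\ge r$ and prices $w\ge0$ with $w(N(v))\le r$, having the same total. By duality, both are then optimal.

The constant has a simple informal explanation. A node stores data when the prices of its neighbors, computed in its absence, add up to more than $r$. It has a positive price when the loads of its neighbors, computed in its absence, add up to less than $r$. A basis of a linear program is square, so the two events should be equally likely. The two sums have nearly the same law, so $r$ should be their median. The mean of such a sum exceeds its median by about $\kappa/(6\sigma^2)$, where $\sigma^2$ and $\kappa$ are its second and third cumulants (see [14]). For Poisson sums of copies of $\sqrt{2\pi}Z_+$, this ratio is $4\pi/(6\pi)=2/3$.

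We make this argument rigorous for a slightly perturbed program on a tree, and then transfer the solution to $G$.

### A. Loads and Prices on the Tree

Consider the Galton–Watson tree with root $o$ and Poisson$(r)$ offspring. Let $D$ be the degree of the root. Give every node two independent marks:

- a cap $k_v$, uniform on $[K,2K]$;
- a noise $\xi_v$, the sum of two independent uniform variables on $[-\frac1{2K},\frac1{2K}]$.

Thus $|\xi_v|\le1/K$. The density of $\xi_v$ is continuous and at most $K$, and its characteristic function $\hat\xi$ satisfies $\int|\hat\xi|=O(K)$.

For a function $h$ of the tree, the variables on it, and an ordered pair of adjacent nodes, put
$$\mathbf E'h=\frac1r\,\mathbf E\sum_{v\in N(o)}h(o,v).$$
This defines a probability law $\mathbf P'$ on trees with a distinguished edge $(o,v)$.

**Lemma 1.***There are random variables $u_v,w_v\in J$ on the marked tree such that, at every node,*
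$$u_v=\Big[\frac{w(N(v))-r-\xi_v}{\varepsilon}\Big]_0^{k_v},\qquad
w_v=\Big[\frac{r+\xi_v-u(N(v))}{\varepsilon}\Big]_0^{k_v}, \tag{2}$$
*and such that $\mathbf P'$ is invariant under exchanging $o$ and $v$.*

*Proof.* A *message* is a pair $(U,W)$ of $\varepsilon^{-1}$-Lipschitz maps $J\to J$, with $U$ nondecreasing and $W$ nonincreasing. Given finitely many messages $(U_i,W_i)$ and marks $k,\xi$, define $U(w)$ as the solution $u$ of the first equation below, and $W(u)$ as the solution $w$ of the second:
$$u=\Big[\frac{w+\sum_iW_i(u)-r-\xi}{\varepsilon}\Big]_0^k,\qquad
w=\Big[\frac{r+\xi-u-\sum_iU_i(w)}{\varepsilon}\Big]_0^k. \tag{3}$$
Each right side is continuous and nonincreasing in its unknown. So the solution exists, is unique, and moves by at most $\delta$ when the right side changes uniformly by at most $\delta$. Hence $(U,W)$ is a message and depends continuously on the inputs.

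The space of messages is compact in the uniform norm. By the Schauder–Tychonoff theorem, some law on messages is reproduced when (3) is applied to a Poisson$(r)$ number of independent samples and independent marks.

Place independent messages with this law at depth $\ell$ and compute toward the root. The resulting laws are consistent as $\ell$ grows. Kolmogorov's theorem therefore gives a message from every child to its parent. Use (3) to compute the messages from parents to children as well, so that $(U_{v\to i},W_{v\to i})$ always comes from the messages entering $v$ from $N(v)\setminus\{i\}$. Finally, put $u_v=U(0)$ and $w_v=W(0)$, where $(U,W)$ is computed from all messages entering $v$.

For adjacent nodes $v,i$, the system
$$u=U_{v\to i}(w),\qquad w=W_{i\to v}(u)$$
has exactly one solution, because $U_{v\to i}\circ W_{i\to v}$ is continuous and nonincreasing. By (3), both $(u_v,W_{i\to v}(u_v))$ and $(U_{v\to i}(w_i),w_i)$ solve it. Therefore
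$$w_i=W_{i\to v}(u_v),\qquad u_v=U_{v\to i}(w_i), \tag{4}$$
and (2) follows.

Since $D$ is Poisson, under $\mathbf P'$ the two sides of the distinguished edge, with their messages directed toward it, are independent and identically distributed. They determine everything else. This gives the symmetry. ∎

From now on, $(U,W)$ is the message computed at the root from the messages $(U_i,W_i)$ of its children. For $u,w\in J$, set
$$X_u=\sum_{i=1}^DW_i(u)-\xi_o,\qquad Y_w=\sum_{i=1}^DU_i(w)-\xi_o .$$
Let $f_u$ and $g_w$ be the densities of these variables, and let $\theta(u)=\mathbf P(k_o>u)$. Monotonicity in (3) gives
$$\begin{aligned}
a(u,w)&:=\mathbf P(U(w)>u)=\theta(u)\,\mathbf P(X_u>r+\varepsilon u-w),\\
b(u,w)&:=\mathbf P(W(u)>w)=\theta(w)\,\mathbf P(Y_w<r-\varepsilon w-u).
\end{aligned}\tag{5}$$
This system is closed, because
$$\mathbf Ee^{itX_u}=\hat\xi(t)\exp\Big(r\int_Jit\,e^{itw}\,b(u,w)\,dw\Big),$$
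and $a$ determines the law of $Y_w$ in the same way. Differentiating (5), we get
$$\partial_wa=\theta(u)f_u(r+\varepsilon u-w),\qquad \partial_ub=-\theta(w)g_w(r-\varepsilon w-u). \tag{6}$$
These derivatives are bounded and $\hat\xi$ is integrable. We may therefore differentiate the Fourier inversion formula to obtain
$$\begin{aligned}
\partial_u\mathbf P(X_u>x)&=r\int_J\partial_ub(u,w)\,f_u(x-w)\,dw,\\
\partial_w\mathbf P(Y_w>x)&=r\int_J\partial_wa(u,w)\,g_w(x-u)\,du.
\end{aligned}\tag{7}$$

### B. The Half-Normal Law

We first show that the sums in (5) admit an Edgeworth expansion. All estimates are uniform in $u,w\in J$.

**Lemma 2.**
*We have $\mathbf EU(w)=1+o(1)$ and $\mathbf EW(u)=1+o(1)$. The first two moments of $U(w)$ and $W(u)$ vary by $\tilde O(r^{-1/2})$ over $J$.*

*Let $S$ be one of the variables $X_u,Y_w$, with mean $m$, variance $\sigma^2$, third cumulant $\kappa$ and density $f$. Then $r/2\le\sigma^2=\tilde O(r)$. Moreover, uniformly in $x$, with $z=(x-m)/\sigma$,*
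$$f(x)=\frac{\phi(z)}\sigma+\tilde O(r^{-1}), \tag{8}$$
$$\mathbf P(S\le x)=\Phi(z)+\frac{\kappa}{6\sigma^3}(1-z^2)\phi(z)+\tilde O(r^{-1}). \tag{9}$$

*Proof. Step 1: a crude density bound.* The variable $S'=S+\xi_o$ is compound Poisson with rate $r$ and jumps in $J$. Its variance lies between $m^2/r$ and $2Km$, and
$$f(x)\le K\,\mathbf P(|S'-x|\le1/K).$$
Suppose $|x-r|\le5K$. If $m\le r/2$, Chebyshev's inequality gives $f(x)=\tilde O(1/r)$. If $m>r/2$, the variance of $S'$ is at least $r/4$. The Berry–Esseen inequality [15], which applies by infinite divisibility, approximates its distribution function by a normal one with error $O(K/\sqrt r)$. In both cases $f(x)=\tilde O(r^{-1/2})$.

By (6), $\partial_wa$ and $\partial_ub$ are $\tilde O(r^{-1/2})$. This proves the claim on the variation of the moments. By (5) and (7), $\partial_ua$ and $\partial_wb$ are $\tilde O(1)$. Thus, apart from an atom at zero, $U(w)$ and $W(u)$ have densities bounded by $\tilde O(1)$.

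*Step 2: the means.* All the sums have variance $\tilde O(r)$, and $\int_J\theta\ge K$. Fix $\gamma>0$. Along any subsequence, (5) and Chebyshev's inequality give
$$\begin{aligned}
\mathbf EW(0)\le1-\gamma&\ \Rightarrow\ \mathbf EU(0)\to0, &
\mathbf EW(0)\ge1+\gamma&\ \Rightarrow\ \mathbf EU(0)\to\infty,\\
\mathbf EU(0)\le1-\gamma&\ \Rightarrow\ \mathbf EW(0)\to\infty, &
\mathbf EU(0)\ge1+\gamma&\ \Rightarrow\ \mathbf EW(0)\to0 .
\end{aligned}$$
Each hypothesis contradicts itself after two implications. Hence both means tend to $1$. In particular $\sigma^2\ge r/2$ for large $r$.

*Step 3: the expansion.* Let $V$ be one jump of $S'$, so that
$$|\mathbf Ee^{itS}|=|\hat\xi(t)|\exp\big(-r\,\mathbf E(1-\cos tV)\big).$$
For $|t|\le1/K$, this is at most $e^{-rt^2/6}$, since $1-\cos y\ge y^2/3$ for $|y|\le2$.

Now let $|t|\ge1/K$. The set of $y\in J$ for which $ty$ is within $\delta$ of $2\pi\mathbb Z$ has measure at most $5K\delta$. We know that $\mathbf P(V>0)\ge1/(3K)$ and that $V$ has density $\tilde O(1)$ away from zero. Taking $\delta$ to be a suitable negative power of $K$ gives $\mathbf E(1-\cos tV)\ge K^{-C}$ for a constant $C$.

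Consequently the frequencies $|t|>K/\sqrt r$ contribute negligibly to the inversion integrals. For the remaining frequencies, Taylor's formula gives
$$\mathbf Ee^{itS}=e^{imt-\sigma^2t^2/2}\Big(1+\frac{\kappa(it)^3}6+\tilde O(rt^4+r^2t^6)\Big),$$
where $\kappa=\tilde O(r)$. Fourier inversion yields (8) and (9). ∎

Define
$$\sigma_1^2=\operatorname{Var}X_0,\quad \sigma_2^2=\operatorname{Var}Y_0,\quad
\alpha_1=\frac{\mathbf EX_0-r}{\sigma_1},\quad \alpha_2=\frac{r-\mathbf EY_0}{\sigma_2}.$$

**Lemma 3.**
*We have $\alpha_1,\alpha_2\to0$ and $\mathbf P(u_o=0)\to\frac12$. Both $u_o$ and $w_o$ converge in distribution to $\sqrt{2\pi}Z_+$, and their first three moments tend to $1$, $\pi$ and $4\pi$. The probabilities $\mathbf P(X_K>r)$ and $\mathbf P(Y_K<r)$ are negligible.*

*Proof.* In this proof, $\approx$ denotes equality up to an additive $\tilde O(r^{-1/2})$.

*Step 1: reduction to six parameters.* Put
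$$s_1=\frac r{\sigma_1}\int_J\theta(w)g_w(r)\,dw,\qquad s_2=\frac r{\sigma_2}\int_J\theta(u)f_u(r)\,du .$$
These numbers are nonnegative and $\tilde O(1)$. By (8), the densities vary by $\tilde O(1/r)$ over intervals of length $O(K)$. So (6) gives
$$\frac d{du}\mathbf EX_u=-s_1\sigma_1+\tilde O(1),\qquad \frac d{dw}\mathbf EY_w=s_2\sigma_2+\tilde O(1). \tag{10}$$
The variances change over $J$ by a factor $1+\tilde O(r^{-1/2})$. Lemma 2 therefore gives
$$a(u,w)\approx\theta(u)\Phi(\alpha_1-s_1u),\qquad b(u,w)\approx\theta(w)\Phi(\alpha_2-s_2w), \tag{11}$$
as well as $\sigma_1f_u(r)\approx\phi(\alpha_1-s_1u)$ and $\sigma_2g_w(r)\approx\phi(\alpha_2-s_2w)$.

For $i=1,2$, set
$$m_i=\int_J\theta(y)\Phi(\alpha_i-s_iy)\,dy,\qquad
M_i=\int_J2y\,\theta(y)\Phi(\alpha_i-s_iy)\,dy,$$
$$I_i=\int_J\theta(y)\phi(\alpha_i-s_iy)\,dy .$$
Then $m_i\to1$ by Lemma 2, and the definitions of $\sigma_i$ and $s_i$ become
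$$M_1\approx\frac{\sigma_2^2}r,\quad M_2\approx\frac{\sigma_1^2}r,\quad
I_1\approx\frac{s_2\sigma_1\sigma_2}r,\quad I_2\approx\frac{s_1\sigma_1\sigma_2}r. \tag{12}$$

*Step 2: the cap has no effect if $\alpha_i\ge-1$.* In this case
$$m_i\ge\Phi(-2)\min(K,1/s_i),$$
so $s_i$ is bounded below by a positive constant. Also $m_i\ge\frac12\min(K,\alpha_i/s_i)$, so $\alpha_i\le3s_i$. Replacing $\theta$ by $1$ and $J$ by $[0,\infty)$ therefore changes the three integrals negligibly. We obtain
$$s_im_i\approx\mathbf E(\alpha_i+Z)_+,\quad s_i^2M_i\approx\mathbf E(\alpha_i+Z)_+^2,\quad s_iI_i\approx\Phi(\alpha_i). \tag{13}$$

In particular $1/I_i=\tilde O(1)$. The same bound holds if $\alpha_i<-1$, since $\phi\ge\Phi$ on $(-\infty,-1]$ and hence $I_i\ge m_i$. Thus, in all cases, $s_1,s_2>0$ and the relations (12) hold with relative error $\tilde O(r^{-1/2})$. Writing $\rho_i=s_iM_i/I_i$, we conclude that
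$$s_1I_1\approx s_2I_2,\qquad \rho_1\rho_2\approx1. \tag{14}$$

*Step 3: solution of the system.* Let $V=[(\alpha_i+Z)/s_i]_0^k$, where $k$ is an independent cap. Then $\mathbf EV=m_i$, $\mathbf EV^2=M_i$ and $\mathbf E[ZV]=I_i$. Since $(\alpha_i+Z)V\ge s_iV^2$,
$$\alpha_im_i\ge(\rho_i-1)I_i .$$

The relations are symmetric in the two indices, so suppose that $\rho_1\ge\rho_2$. Then $\rho_1\ge1-\tilde O(r^{-1/2})$. As $I_1\le K$, it follows that $\alpha_1\ge-o(1)$. By (13) and (14),
$$\Phi(\alpha_2)\ge s_2I_2\approx s_1I_1\approx\Phi(\alpha_1),$$
so $\alpha_2\ge-o(1)$ too.

Now (13) applies to both indices and gives $\rho_i\approx\rho(\alpha_i)$, where
$$\rho(\alpha)=\frac{\mathbf E(\alpha+Z)_+^2}{\Phi(\alpha)}=1+\alpha\,\frac{\mathbf E(\alpha+Z)_+}{\Phi(\alpha)} .$$
This function is continuous, equals $1$ at zero, and is at least $1+\alpha/\sqrt{2\pi}$ for $\alpha\ge0$. Hence $\rho_1\rho_2\to1$ forces $\alpha_1,\alpha_2\to0$. By (13), $s_1,s_2\to1/\sqrt{2\pi}$.

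The claims about $u_o=U(0)$ and $w_o=W(0)$ now follow from (11). Finally, by (10), both $r-\mathbf EX_K$ and $\mathbf EY_K-r$ are positive and of order $K\sqrt r$. The variances are $O(r)$ and the jumps are at most $2K$. Bernstein's inequality bounds the last two probabilities by $e^{-\Omega(K^2)}$. ∎

If $u_o\ge K$ then $X_K>r$, and if $w_o\ge K$ then $Y_K<r$. So, outside an event of negligible probability, $u_o,w_o<K$ and (2) gives
$$w(N(o))\le r+\frac2K,\qquad u(N(o))\ge r-\frac2K . \tag{15}$$
Outside the same event, the first sum is within $2/K$ of $r$ when $u_o>0$, and the second is within $2/K$ of $r$ when $w_o>0$.

### C. The Constant

Lemma 3 gives only leading-order information. Two identities turn it into the next term.

**Lemma 4.**
*Both $r\,\mathbf Eu_o$ and $r\,\mathbf Ew_o$ equal $r+\frac23+o(1)$.*

*Proof.* The first identity is duality. By the symmetry in Lemma 1,
$$\mathbf E[u_o\,w(N(o))]=\mathbf E[w_o\,u(N(o))].$$
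By the sentence after (15), the two sides are $r\mathbf Eu_o+O(1/K)$ and $r\mathbf Ew_o+O(1/K)$. The exceptional event contributes negligibly, because both products are at most $4K^2D$. Writing $e=r\mathbf Ew_o-r$, we get
$$\alpha_1\sigma_1=e,\qquad \alpha_2\sigma_2=-e+o(1). \tag{16}$$

The second identity compares the two supports. Let
$$\Lambda=r\iint_{J^2}\theta(u)\theta(w)\,f_u(r+\varepsilon u-w)\,g_w(r-\varepsilon w-u)\,du\,dw,$$
and put $h_1(u)=\mathbf P(X_u>r+\varepsilon u)$ and $h_2(w)=\mathbf P(Y_w<r-\varepsilon w)$. Equations (6) and (7) give
$$\begin{aligned}
-\int_J\theta h_1'&=\Lambda+\varepsilon\int_J\theta(u)f_u(r+\varepsilon u)\,du,\\
-\int_J\theta h_2'&=\Lambda+\varepsilon\int_J\theta(w)g_w(r-\varepsilon w)\,dw .
\end{aligned}$$
The left sides equal $h_i(0)-\mathbf Eh_i(k_o)$, and $\mathbf Eh_i(k_o)$ is negligible by Lemma 3. By (8), the last term in each line is $O(\varepsilon K/\sqrt r)=o(r^{-1/2})$. Therefore
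$$\mathbf P(X_0>r)=\mathbf P(Y_0<r)+o(r^{-1/2}). \tag{17}$$

By Lemma 3, each of $X_0$ and $Y_0$ has variance $(\pi+o(1))r$ and third cumulant $(4\pi+o(1))r$, and $\alpha_i\to0$. Thus (9) turns (17) into
$$\Phi(\alpha_1)-\frac{2\phi(0)}{3\sqrt{\pi r}}=\Phi(\alpha_2)+\frac{2\phi(0)}{3\sqrt{\pi r}}+o(r^{-1/2}).$$
By the mean value theorem, $\alpha_1-\alpha_2=(\frac43+o(1))/\sqrt{\pi r}$. By (16), this difference also equals $e(\sigma_1^{-1}+\sigma_2^{-1})+o(r^{-1/2})$. Hence $e\to\frac23$, and (16) gives the statement for $u_o$. ∎

### D. Locality

The graph $G$ resembles the tree only up to a distance of order $\log n/\log r$. When $r=d\log n$, this distance is $o(r)$. We therefore need a quantitative bound on how far the loads and prices look.

Let $\mathcal F_\ell$ be generated by the tree and the marks up to depth $\ell$, and put
$$e_\ell=\mathbf E\big[\operatorname{Var}(u_o\mid\mathcal F_\ell)+\operatorname{Var}(w_o\mid\mathcal F_\ell)\big].$$
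This sequence is nonincreasing and at most $8K^2$.

**Lemma 5.**
*For $L=\lceil\sqrt r\,K^4\rceil$, the quantity $e_L$ is negligible.*

*Proof.* Let $\ell\ge2$. If $h$ is nondecreasing and $\varepsilon^{-1}$-Lipschitz, then $\varepsilon\operatorname{Var}h(S)\le\operatorname{Cov}(h(S),S)$, as one sees by taking two independent copies of $S$. Apply this to (2), conditionally on $\mathcal F_\ell$, to get
$$\varepsilon e_\ell\le r\,\mathbf E'\big[\operatorname{Cov}(u_o,w_v\mid\mathcal F_\ell)-\operatorname{Cov}(w_o,u_v\mid\mathcal F_\ell)\big].$$
Under $\mathbf P'$, all conditioning includes the choice of the edge $(o,v)$. Passing from $\mathbf P$ to $\mathbf P'$ only reweights by $D/r$ and picks a uniform neighbor, so conditional laws given $\mathcal F_\ell$ are unchanged.

Let $\mathcal G$ be generated by the union of the marked balls of radius $\ell$ around $o$ and $v$. If $\mathcal F_\ell$ is replaced by $\mathcal G$, the right side above vanishes by symmetry. Write $\nabla h=\mathbf E'[h\mid\mathcal G]-\mathbf E'[h\mid\mathcal F_\ell]$. The law of total covariance then gives
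$$\varepsilon e_\ell\le r\,\mathbf E'\big[\nabla u_o\nabla w_v-\nabla w_o\nabla u_v\big]. \tag{18}$$

Put $\Delta=e_{\ell-1}-e_{\ell+1}$. Given $\mathcal F_\ell$, the parts of generation $\ell+1$ that descend from different neighbors of $o$ are independent. Hence the variables $\nabla u_o$, one for each neighbor $v$, are projections of $\mathbf E[u_o\mid\mathcal F_{\ell+1}]-\mathbf E[u_o\mid\mathcal F_\ell]$ onto orthogonal subspaces. The same holds for $w_o$. Bessel's inequality gives
$$r\,\mathbf E'\big[(\nabla u_o)^2+(\nabla w_o)^2\big]\le e_\ell-e_{\ell+1}\le\Delta. \tag{19}$$

Next, $\mathcal F_\ell$ determines the ball of radius $\ell-1$ around $v$, and $\mathcal G$ is determined by the ball of radius $\ell+1$ around $v$. By orthogonality of martingale increments, and then by symmetry,
$$\mathbf E'(\nabla u_v)^2\le\mathbf E\Big[\frac Dr\big(\mathbf E[u_o\mid\mathcal F_{\ell+1}]-\mathbf E[u_o\mid\mathcal F_{\ell-1}]\big)^2\Big],$$
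and likewise for $w$. Split according to whether $D\le2r$, and use the Poisson Chernoff bound. For large $r$ this gives
$$\mathbf E'\big[(\nabla u_v)^2+(\nabla w_v)^2\big]\le2\Delta+e^{-r/4}. \tag{20}$$

By (18)–(20) and the Cauchy–Schwarz inequality, $\varepsilon e_\ell\le2\sqrt r\,(\Delta+e^{-r/4})$. Since $e_{\ell+1}\le e_\ell$,
$$\Big(1+\frac{\varepsilon}{2\sqrt r}\Big)e_{\ell+1}\le e_{\ell-1}+e^{-r/4}.$$
Iterating gives $e_L=e^{-\Omega(K^2)}$. ∎

### E. Proof of Theorem 1

*Local rules.* The conditional expectations of $u_o$ and $w_o$ given $\mathcal F_L$ are functions of the isomorphism class of the marked ball of radius $L$. Apply these functions around any node $v$ of a marked graph, and call the results $\hat u_v,\hat w_v$. Set both to zero if the ball is not a tree. Let $\bar u_v=(\hat u_v-r^{-2})_+$ and $r'=r+3/K$. Call $v$ *good* if
$$1\le\deg v\le2r,\qquad \bar u(N(v))\ge r-3/K,\qquad \hat w(N(v))\le r'.$$

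On the tree, symmetry and the Cauchy–Schwarz inequality give
$$\mathbf E\sum_{v\in N(o)}|\hat u_v-u_v|=\mathbf E\big[D\,|\hat u_o-u_o|\big]\le(r+1)\sqrt{e_L}, \tag{21}$$
and the same for $w$. By (15) and Lemma 5, the root is good except with negligible probability. By the same use of symmetry, so are all its neighbors.

*Transfer to $G$.* Give the nodes of $G$ independent marks. By (1), $L\log r=o(\log n)$, so a ball of radius $L+3$ in the tree has expected size $n^{o(1)}$.

Explore the balls of this radius around two given nodes of $G$, stopping if $n^{1/3}$ nodes are found. The coupling of binomial with Poisson offspring fails, or an extra edge appears among the discovered nodes, with probability $O(n^{2/3}p)$. By Markov's inequality for the size, the two balls agree with two independent copies of the tree's ball except with probability at most $n^{-1/4}$.

Consider any function of these marked balls with values in $[0,r]$. By Chebyshev's inequality, its average over the nodes of $G$ is whp within $n^{-1/10}$ of its expectation on the tree. This error is negligible.

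*Proof of (a).* Let $y_v=\hat w_v$ if $v$ and all its neighbors are good, and let $y_v=0$ otherwise. Then $y$ vanishes at isolated nodes, and $y(N(v))\le r'$ for every $v$. By Lemma 4 and the transfer, whp
$$\sum_vy_v=n\Big(1+\frac{2/3+o(1)}r\Big). \tag{22}$$
Every complete allocation $x$ with budget $T$ satisfies
$$r'T-F\sum_vy_v=\sum_vy_v\big(x(N(v))-F\big)+\sum_vx_v\big(r'-y(N(v))\big). \tag{23}$$
All terms on the right are nonnegative. Since $r'=r+o(1)$ and $y$ does not depend on $F$, part (a) follows.

*Proof of (b).* Take further independent marks $\omega_v$, uniform on $[0,1]$, and set
$$x_v=\Big\lfloor\frac{F\,\bar u_v}{r-4/K}+\omega_v\Big\rfloor .$$
Condition on everything except the $\omega_v$. If $v$ is good, then $x(N(v))$ has mean at least $F+F/(Kr)$. It is a sum of at most $2r$ independent terms, each confined to an interval of length one. By Hoeffding's inequality, it is less than $F$ with probability at most
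$$\exp\Big(-\frac{F^2}{K^2r^3}\Big)\le e^{-K^2}.$$

Thus whp only a negligible fraction of the nodes fail. For each failing non-isolated node, add $F$ packets to one of its neighbors. The allocation is now complete. By the transfer and Lemma 4, its budget is whp
$$Fn\Big(\frac{\mathbf Eu_o}{r-4/K}+O(r^{-3})\Big)=\frac{Fn}{r-\frac23+o(1)} .$$

At all but $o(n)$ nodes, $rx_v/F=\bar u_v+o(1)$. Lemmas 3 and 5 and the transfer give the limiting distribution of the loads. This limit shows that at most $(\frac12+o(1))n$ nodes are empty. Conversely, Lemma 5 gives $\mathbf P(\bar u_o=0)\ge\mathbf P(u_o=0)-o(1)=\frac12-o(1)$. A node with $\bar u_v=0$ is empty unless it was used in a repair. This completes the proof. ∎

## IV. Symmetric Allocations

An allocation is symmetric if it puts the same number $j$ of packets on every node of some set $S$, and nothing elsewhere. We allow both $j$ and $S$ to depend on the graph. The prices $y$ constructed above constrain all nearly optimal allocations, and they exclude the symmetric ones.

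**Theorem 2.** *Assume (1). Each of the following holds whp, simultaneously for all $F$.*

*(a) Fix $\gamma\in(0,\frac12)$. There is a set $H$ of at least $(\frac12-\gamma)n$ nodes with the following property. For every $\delta\in(0,1]$, every complete allocation with budget at most $(1+\delta/\sqrt r)Fn/r$ places at most a fraction $(\delta+r^{-1/2})/\gamma$ of its budget on $H$.*

*(b) Every complete symmetric allocation has budget at least $(1+\delta_0/\sqrt r)Fn/r$, where $\delta_0>0$ is an absolute constant.*

*Proof.* By (22) and Theorem 1(a), we may assume that $\sum_vy_v\ge n$ and that every complete allocation has $T\ge Fn/r$. If $T\le(1+\delta/\sqrt r)Fn/r$, then for large $r$ the left side of (23) is at most
$$Fn\Big(\frac\delta{\sqrt r}+\frac1r\Big). \tag{24}$$

(a) On the tree, if $X_0\le r$, then $u_o=0$, and (4) gives $w(N(o))=X_0+\xi_o$. Also $(X_0-r)/\sqrt{\pi r}$ converges in distribution to $Z$. Let
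$$H=\{v:\ r'-y(N(v))\ge\gamma\sqrt r\}.$$
By (21), the inequality $y\le\hat w$ and the transfer, whp
$$|H|/n\ge\Phi(-\gamma/\sqrt\pi)-o(1)\ge\tfrac12-\gamma .$$
The second sum in (23) is at least $\gamma\sqrt r\,x(H)$. Comparing with (24) proves the claim.

(b) Fix a small $\delta>0$. Suppose that the symmetric allocation given by $(j,S)$ is complete and has budget at most $(1+\delta/\sqrt r)Fn/r$. Put $\lambda=p|S|\le r$. The bound $j|S|\ge Fn/r$ says that $F/j\le\lambda$.

Since $\mathbf P(\sqrt{2\pi}Z>1)>1/3$, whp at least $n/3$ nodes have $y_v\ge1$. By (23) and (24), their surpluses $x(N(v))-F$ add up to at most $2\delta Fn/\sqrt r$ for large $r$. So at least $n/4$ of them have surplus at most $24\delta F/\sqrt r$. For these nodes, $|N(v)\cap S|$ lies in a common interval of length $24\delta\sqrt\lambda$ whose left end is an integer in $[1,n]$.

Choose two disjoint sets of $\lfloor n/8\rfloor$ such nodes. One of them, say $R$, contains at most half of $S$.

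Now fix $S$, $R$ and the interval, and condition on the edges inside $R$. The counts $|N(v)\cap(S\setminus R)|$ for $v\in R$ are independent binomial variables with mean at least $\lambda/2$. Their point probabilities are at most $C/\sqrt\lambda$ for an absolute constant $C$. The configuration just described therefore has probability at most
$$\big(C(24\delta+\lambda^{-1/2})\big)^{\lfloor n/8\rfloor}.$$
There are at most $n4^n$ choices. For a small absolute constant $\delta=\delta_0$ and a large absolute constant $\lambda_0$, a union bound excludes all sets $S$ with $\lambda\ge\lambda_0$.

Only $e^{o(n)}$ sets $S$ have $\lambda<\lambda_0$. By the Chernoff bound, each leaves at least $e^{-2\lambda_0}n/2$ nodes without a neighbor in $S$, except with probability $e^{-\Omega(n)}$. Whp only $o(n)$ nodes are isolated, so none of these sets gives a complete allocation. ∎

### A. Allocations Chosen in Advance

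Let $r=d\log n$ with $d>1$, as in the connected graphs of [1]. The minimum degree is whp $(\mu_d+o(1))r$, where $\mu_d\in(0,1)$ solves $d(1-\mu+\mu\log\mu)=1$ (see [16]).

Suppose that an allocation, symmetric or not, is fixed before $G$ is drawn. Choose a node of minimum degree uniformly at random. Given that its degree is $m$, its neighborhood is a uniform $m$-set, which stores $mT/n$ packets on average. By Markov's inequality, the allocation can be complete whp only if
$$T\ge\Big(\frac1{\mu_d}-o(1)\Big)\frac{Fn}r .$$

## V. Conclusion

For $r=d\log n$ with $d>1$ and $F\ge r^{3/2}\log^2r$, the relative excess of the budget over $Fn/r$ is as follows.

| Allocation | Relative excess |
|---|---|
| Chosen before the graph is seen | at least $1/\mu_d-1-o(1)$ |
| Symmetric, chosen after the graph is seen | at least $\delta_0/\sqrt r$ |
| Optimal | $(\frac23+o(1))/r$ |

Three questions remain open. First, we proved the half-normal profile for one allocation that attains the estimate of Theorem 1, and we do not know whether every optimal allocation has it. Second, the upper bound on $r$ in (1) was used only to pass from the tree to the graph, and we expect that it can be relaxed. Third, if a node may also read its own memory, as in [4], our prices give $y_v+y(N(v))\le r+3\log r$. Under the assumptions of Theorem 1(b), the least budget is then $Fn/(r+O(\log r))$, but we have not determined the correction in that model.
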